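# Random Structured Linear CDEs Attain the Optimal Approximation Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Walker, Yang, Muça Cirone, Salvi and Lyons proved that linear controlled differential equations with random block-diagonal, sparse, or Walsh–Hadamard matrices become universal as the hidden dimension $N$ grows. They left expressivity at finite $N$ open. This work determines the approximation rate. With $d\ge2$ input channels, one random draw of any of the three models, with only a linear readout trained, approximates every dense linear CDE of bounded norm and arbitrary dimension. The worst-case uniform error on paths of bounded length is
$$N^{-(1+o(1))\log_d\log N}.$$
No $N$-dimensional feature map achieves a better exponent. The result holds for every sparsity level with diverging mean degree, every orthogonal transform with entries $O(N^{-1/2})$, and blocks of size $\lceil\log_dN\rceil$. The same draw approximates all Lipschitz functionals of Lipschitz paths with error $(\log N)^{-1+o(1)}$, which is also optimal.

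## 1 Introduction

Sequence models whose recurrence is linear in the hidden state can be evaluated in parallel over time. Their cost and expressivity depend on the state-transition matrices: diagonal matrices are cheap but not universal, whereas dense matrices are universal but expensive [2]. Walker et al. [1] introduced Structured Linear Controlled Differential Equations (SLiCEs) to occupy the ground between them. Their main theorems state that random block-diagonal, sparse, and Walsh–Hadamard SLiCEs have *maximal probabilistic expressivity*. This means that, for any continuous target on a compact set of paths and any tolerance, a suitable linear readout exists with probability tending to one as $N\to\infty$.

These theorems do not say how large $N$ must be. If a structured model needed the square of the dense hidden dimension, its saving in parameters would be lost. The moment estimates of [1] cannot settle this. They grow factorially in the signature depth and become uninformative at depth of order $\log N/\log\log N$, where the truncation error is still a power of $N$. We reach depth $(1-\varepsilon)\log_dN$, and the constant $1$ is best possible.

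**Contributions**

1. All three structures are shown to attain the super-polynomial rate $N^{-(1+o(1))\log_d\log N}$, using the Gaussian weights of [1] without rescaling (Theorems 4.1–4.3 and Corollary 4.4). One event of high probability serves all targets.
2. A matching lower bound is proved for every $N$-dimensional feature map, including dense, deep, and non-linear models (Theorem 3.2).
3. The structural hypotheses are shown to be close to necessary. The optimal rate requires blocks of size at least $(\frac12-o(1))\log N/\log\log N$, and mean degree at least $1/d-o(1)$ in the sparse model (Proposition 4.5).
4. For Lipschitz functionals, the error is within a factor $O((\log\log N)^3)$ of the best possible (Theorem 4.6).

**Related work**

Maximal probabilistic expressivity of dense Gaussian matrices is due to Muça Cirone et al. [2], building on the randomised signatures of Cuchiero et al. [3]. Diagonal-plus-low-rank matrices are treated in [4], and generative SLiCEs in [5]. Glückstad et al. [6] reconstruct signature terms from a non-linear CDE, using its flow from all initial values. Rates in the signature truncation level for stochastic inputs are proved in [7, 8]. Xodarev [9] bounds the width of a Gaussian random readout needed for regression on fractional Brownian signatures. We know of no earlier sharp uniform rate in $N$ for the hidden state of a random SLiCE.

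Several of our tools have precedents. Lemma A.2 uses a version of the matrix probing theorem of Chiu and Demanet [10]. The sparse proof encodes walks in the manner of Füredi and Komlós [11], and controls cycle weights before taking moments, as in Bordenave et al. [12]. The Walsh–Hadamard proof refines the pairing expansion and cancellation of [1, 13]. The block-diagonal proof follows the small-ball approach of [14]. The dyadic smoothing in Appendix C borrows the binary tree device of [15].

## 2 Background

Fix $d\ge2$. For $L\ge2$, let $\mathcal X_L$ be the set of continuous paths $\omega:[0,1]\to\mathbb R^d$ with $\omega_0=0$, time channel $\omega^1_t=t$, and total variations of the channels summing to at most $L$. A linear CDE of hidden dimension $N$ is
$$\mathrm dh_t=\sum_{i=1}^dA^ih_t\,\mathrm d\omega^i_t,\qquad h_0\in\mathbb R^N,$$
and its feature map is $h(\omega)=h_1$. For a word $I=i_1\cdots i_n$ over $\{1,\dots,d\}$, write
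$$A_I=A^{i_n}\cdots A^{i_1},\qquad S^I(\omega)=\int_{0<u_1<\dots<u_n<1}\mathrm d\omega^{i_1}_{u_1}\cdots\mathrm d\omega^{i_n}_{u_n},$$
with $A_\emptyset=\mathrm{Id}$ and $S^\emptyset=1$. On $\mathcal X_L$ we have the standard expansion and bound
$$h(\omega)=\sum_IA_Ih_0\,S^I(\omega),\qquad\sum_{|I|=n}|S^I(\omega)|\le\frac{L^n}{n!}.\tag{1}$$
On any set of such paths that is compact in $1$-variation, finite linear combinations of the $S^I$ are dense in the continuous functions [2].

Unmarked norms are Euclidean or operator norms, and unmarked logarithms are natural. "With high probability" means with probability tending to one as $N\to\infty$. Constants $C$ may change between lines, and never depend on $N$, $L$, or the parameter $R$ below.

## 3 Expressivity

### 3.1 Error at finite hidden dimension

For $R\ge1$, define the target class
$$\mathcal T_R=\Big\{\sum_I\alpha_IS^I:\ |\alpha_I|\le R^{|I|}\text{ for all }I\Big\}.$$
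By (1), it contains the output of every dense linear CDE, of any dimension, with $\|A^i\|\le R$ and with initial state and readout of norm at most one. The error of a feature map $h:\mathcal X_L\to\mathbb R^N$ is
$$\mathcal E_{R,L}(h)=\sup_{f\in\mathcal T_R}\ \inf_{v\in\mathbb R^N}\ \sup_{\omega\in\mathcal X_L}|f(\omega)-v^\top h(\omega)|.$$

**Definition 3.1.** A sequence of random linear CDEs *attains depth* $m=m(N)\to\infty$ if there is a constant $C$ such that, with high probability,
$$\mathcal E_{R,L}(h)\le\Big(\frac{CRL}{m}\Big)^m\quad\text{for all }R\ge1,\ L\ge2\text{ with }CRL\le m.$$

Attaining any depth implies maximal probabilistic expressivity. Indeed, a compact set lies in some $\mathcal X_L$, and every finite combination of signature terms is a multiple of an element of $\mathcal T_1$.

### 3.2 A lower bound for all models

**Theorem 3.2.** Let $h:\mathcal X_L\to\mathbb R^N$ be any map, and let $n=\lfloor\log_dN\rfloor+2$. Then
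$$\mathcal E_{R,L}(h)\ge\Big(\frac{R}{4\sqrt d\,n}\Big)^n.$$
The bound is witnessed by the output of a dense linear CDE with $\|A^i\|\le R$ and unit initial state and readout.

In particular, no model attains depth $(1+\varepsilon)\log_dN$.

## 4 Structured linear controlled differential equations

### 4.1 Introduction

Fix $0<\varepsilon<1$. In each model the matrices $A^1,\dots,A^d$ are independent, and $h_0$ is an independent standard Gaussian vector, as in [1, Appendix B]. Our main results are Theorems 4.1, 4.2, and 4.3. They are proved in Appendix A. Theorem 3.2 and Proposition 4.5 are proved in Appendix B, and Theorem 4.6 in Appendix C.

### 4.2 Block-diagonal SLiCEs

Each $A^i$ has $\lfloor N/b\rfloor$ diagonal blocks of size $b$, with independent $\mathcal N(0,1/b)$ entries. Any remaining coordinates are unused.

**Theorem 4.1.** The block-diagonal SLiCE attains every integer depth $m\to\infty$ satisfying
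$$m\le\min\{b-1,\ (1-\varepsilon)\log_d\lfloor N/b\rfloor\}.$$

### 4.3 Sparse SLiCEs

Each entry of $A^i$ is $(Np)^{-1/2}$ times the product of a standard Gaussian and a Bernoulli$(p)$ mask variable, all independent. The case $p=1$ is the dense model.

**Theorem 4.2.** If $Np\to\infty$, however slowly, the sparse SLiCE attains depth $\lfloor(1-\varepsilon)\log_dN\rfloor$.

### 4.4 Walsh–Hadamard SLiCEs

Let $H$ be a deterministic orthogonal matrix with $|H_{xy}|\le K/\sqrt N$ for a constant $K\ge1$. Normalised Hadamard matrices have $K=1$. Set $A^i=H\operatorname{diag}(g^i)$, where $g^i$ is a standard Gaussian vector.

**Theorem 4.3.** The Walsh–Hadamard SLiCE attains depth $\lfloor(1-\varepsilon)\log_dN\rfloor$.

For Theorems 4.2 and 4.3, we also prove that the Gram matrix of all the vectors $A_Ih_0/\sqrt N$ up to this depth tends to the identity in operator norm, in probability. The readout is therefore obtained from a well-conditioned linear system.

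### 4.5 Optimality

Since $\varepsilon$ is arbitrary, these theorems combine with Theorem 3.2 to give the exact exponent.

**Corollary 4.4.** Consider the block-diagonal SLiCE with $\log_dN\le b\le N^{o(1)}$, the sparse SLiCE with $Np\to\infty$, or the Walsh–Hadamard SLiCE. For fixed $R$ and $L$,
$$\frac{-\log\mathcal E_{R,L}(h)}{\log N\cdot\log_d\log N}\longrightarrow1\quad\text{in probability}.$$

Thus, with high probability, each of these models has smaller error than every feature map of dimension $N^{1-\varepsilon}$. All four models in Table 1 share the optimal exponent.

| Model | Weights per channel | Hypothesis |
|---|---|---|
| Dense | $N^2$ | none |
| Block-diagonal | at most $Nb$ | $\log_dN\le b\le N^{o(1)}$ |
| Sparse | $N^2p$ on average | $Np\to\infty$ |
| Walsh–Hadamard | $N$ | $K$ bounded |

*Table 1: Random models with error $N^{-(1+o(1))\log_d\log N}$.*

The hypotheses cannot be weakened much, even if the weights are chosen freely.

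**Proposition 4.5.**

(i) Let $n=2b(\lceil\log_d2b\rceil+1)$. There is an $f\in\mathcal T_R$ at uniform distance at least $(R/(4\sqrt d\,n))^n$ on $\mathcal X_2$ from the output of every SLiCE with blocks of size at most $b$, whatever its dimension and weights. Hence the rate of Corollary 4.4 requires $b\ge(\frac12-o(1))\log N/\log\log N$.

(ii) Suppose $Np\le\lambda$ for a constant $0<\lambda<1/d$. With high probability, every choice of weights on the sparse masks has $\mathcal E_{R,L}(h)\ge N^{-(1+o(1))\log_{1/\lambda}\log N}$.

### 4.6 Lipschitz functionals

The explicit dependence on $R$ also gives rates for non-smooth targets, such as the maximum of a channel. Let $\mathcal K\subset\mathcal X_d$ consist of the paths whose channels are $1$-Lipschitz, with metric $\max_i\sup_t|\omega^i_t-\tilde\omega^i_t|$. Define
$$\mathcal E_{\rm Lip}(h)=\sup_f\inf_v\sup_{\omega\in\mathcal K}|f(\omega)-v^\top h(\omega)|,$$
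where $f$ ranges over the $1$-Lipschitz functions $\mathcal K\to[-1,1]$.

**Theorem 4.6.** Each model in Corollary 4.4 satisfies $\mathcal E_{\rm Lip}(h)\le C(\log\log N)^3/\log N$ with high probability. Every map $h:\mathcal K\to\mathbb R^N$ satisfies $\mathcal E_{\rm Lip}(h)\ge1/(\log_2N+1)$.

## 5 Limitations and Future Work

We do not determine the exponent of the Gaussian models for bounded mean degree, or for block sizes below $\log_dN$ or of polynomial size. The choice $b=\lceil\log N\rceil$ of [1] falls under Corollary 4.4 when $d\ge3$. When $d=2$, the logarithm must be taken in base two.

Theorem 3.2 concerns features shared by all targets, which is the setting of probabilistic expressivity. It does not constrain a dense model retrained for each target. Finally, our constants are not optimised, $d$ is fixed, and the CDE is solved exactly. The effect of the first-order discretisation used in practice remains to be quantified.

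## 6 Conclusion

The three universality theorems of [1] have a common quantitative form. At standard Gaussian initialisation, block-diagonal, sparse, and Walsh–Hadamard SLiCEs reach the best exponent available to any feature map. On $\mathcal T_R$, imposing these structures and leaving the recurrence untrained costs at most a factor $N^{o(1)}$ in hidden dimension.

## A Expressivity

### A.1 Introduction

Let $V_I$ be the restriction of $A_Ih_0$ to a fixed set of coordinates. Let $V$ be the matrix with columns $V_I$, $|I|\le m$. It has $D\le2d^m\le d^{2m}$ columns.

**Lemma A.1.** Suppose that, for a constant $\gamma\ge1$, with high probability
$$\|V\alpha\|\ge\gamma^{-m}\|\alpha\|\ \text{ for all }\alpha,\qquad\|V_I\|\le(\gamma|I|/m)^{|I|}\ \text{ for all }|I|>m.\tag{2}$$
Then the model attains depth $m$, with $C=2ed\gamma^2$.

*Proof.* Let $f=\sum\alpha_IS^I\in\mathcal T_R$. The first inequality gives a readout $v$ with $v^\top V_I=\alpha_I$ for $|I|\le m$ and $\|v\|\le\gamma^m\sqrt DR^m\le(d\gamma R)^m$. By (1) and $n!\ge(n/e)^n$, its error is at most
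$$\sum_{n>m}\Big(\frac{eRL}m\Big)^n+(d\gamma R)^m\sum_{n>m}\Big(\frac{e\gamma L}m\Big)^n.$$
If $CRL\le m$, both ratios are at most $1/2$. The total is then at most $2(ed\gamma^2RL/m)^m\le(CRL/m)^m$. ∎

For the sparse and Walsh–Hadamard models we use all coordinates and take $m=\lfloor(1-\varepsilon)\log_dN\rfloor$, so that $D\le2N^{1-\varepsilon}$. The randomness of $h_0$ reduces (2) to estimates on one or two words at a time. Call two words *close* if they have equal length and differ in at most one position.

**Lemma A.2.** Let $\Omega$ be an event of high probability determined by the matrices. Suppose that, uniformly over words of length at most $m$,
$$\mathbb E\big[\mathbf 1_\Omega\operatorname{tr}\big((A_I^\top A_I)^k\big)\big]\le N^{1+o(1)}\quad\text{for each fixed }k,\tag{3}$$
$$\mathbb E\big[\mathbf 1_\Omega(\operatorname{tr}A_I^\top A_J-N\delta_{IJ})^2\big]\le\begin{cases}N^{1+o(1)}&\text{if }I,J\text{ are close},\\N^{o(1)}&\text{otherwise}.\end{cases}\tag{4}$$
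Then $\|V^\top V/N-\mathrm{Id}\|\to0$ in probability, and (2) holds with high probability.

*Proof.* Put $G_{IJ}=\operatorname{tr}(A_I^\top A_J)/N$ and $\delta=\varepsilon/4$. By (4),
$$\mathbb E\,\mathbf 1_\Omega\|G-\mathrm{Id}\|_F^2\le N^{-2+o(1)}\big(D^2+D(1+md)N\big)\to0.$$
By (3) with $2k\delta\ge3$ and a union bound, $\max_{|I|\le m}\|A_I\|\le N^\delta$ with high probability. Condition on matrices satisfying this bound and $\|G\|\le2$. Set $\eta=DN^{2\delta-1}\le2N^{-\varepsilon/2}$.

We use the following inequality [16, Theorem 4.1.1], for fixed $r\times s$ matrices $M_a$ and independent standard Gaussians $g_a$:
$$\mathbb E\Big\|\sum_ag_aM_a\Big\|\le\sqrt{2\log(r+s)}\,\max\Big\{\Big\|\sum_aM_aM_a^\top\Big\|,\Big\|\sum_aM_a^\top M_a\Big\|\Big\}^{1/2}.\tag{5}$$
Write $X=V/\sqrt N=\sum_ag_aM_a$, where $g=h_0$ and $M_a$ has columns $A_Ie_a/\sqrt N$. Then
$$\sum_aM_a^\top M_a=G,\qquad\Big\|\sum_aM_aM_a^\top\Big\|=\frac1N\Big\|\sum_{|I|\le m}A_IA_I^\top\Big\|\le\eta,$$
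so $\mathbb E\|X\|\le C\sqrt{\log N}$.

Let $Y$ be an independent copy of $X$. The matrices $(X\pm Y)/\sqrt2$ are again independent copies, so Jensen's inequality gives
$$\mathbb E\|X^\top X-G\|\le\mathbb E\|X^\top X-Y^\top Y\|\le2\,\mathbb E\|X^\top Y\|.$$
Let $Z$ be the vertical stack of the matrices $X^\top M_a$. Applying (5) conditionally on $X$,
$$\mathbb E\|X^\top Y\|\le C\sqrt{\log N}\,\big(\sqrt\eta\,\mathbb E\|X\|+\mathbb E\|Z\|\big).$$
Now $Z=\sum_cg_cZ_c$, where $Z_c$ stacks the matrices $M_c^\top M_a$ over $a$. We have $\sum_cZ_c^\top Z_c\preceq\eta G$. Also $\sum_cZ_cZ_c^\top=TT^\top$, where $T=[Z_1\cdots Z_N]$ has entries
$$T_{(a,I),(c,J)}=(A_J^\top A_I)_{ac}/N.$$
After reordering, $T$ is a $D\times D$ array of blocks of norm at most $N^{2\delta-1}$, so $\|T\|\le\eta$. By (5), $\mathbb E\|Z\|\le C\sqrt{\eta\log N}$. Hence $\mathbb E\|X^\top X-G\|\le C\sqrt\eta\log N\to0$.

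This proves the first claim and the first half of (2). For $|I|=n>m$, cut $I$ into pieces of length at most $m$. When $\|h_0\|\le2\sqrt N$, we obtain $\|V_I\|\le2N^{1/2+\delta\lceil n/m\rceil}\le\gamma^n$ for a constant $\gamma$, because $\log N=O(m)$. ∎

### A.2 Sparse Matrices

*Proof of Theorem 4.2.* We verify (3) and (4). Put $\lambda=Np$, $\theta=\lambda^{-1/4}$, and $q=\lceil\log\lambda\rceil$. Regard $A^i_{yx}$ as the weight $A_e$ of a directed edge $e$ from $x$ to $y$ with label $i$.

*Step 1: the event.* Let $\Omega$ be the event that, for all $\ell\ge1$:

- every simple directed cycle with $\ell$ edges has $\prod|A_e|\le\theta^\ell$;
- every self-avoiding directed path with $\ell$ edges has $\prod|A_e|\le N^{1/q}\theta^\ell$.

We have
$$\zeta:=dN\,\mathbb E|A_e/\theta|^{2q}\le d\lambda\big(2q/\sqrt\lambda\big)^q\to0.$$
By Markov's inequality, $\mathbb P(\Omega^c)\le(1+N^{-1})\sum_{\ell\ge1}\zeta^\ell\to0$.

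*Step 2: expansion.* Expand $\operatorname{tr}((A_I^\top A_I)^k)$ or $(\operatorname{tr}A_I^\top A_J)^2$ in matrix entries, omitting the trivial case where all words are empty. Each term consists of a bounded number $t$ of directed walks, one for each non-empty word, with total length $n\le tm$. Since $\Omega$ depends only on absolute values, a term has zero expectation on $\Omega$ unless each edge $e$ in it is used an even number $2k_e$ of times. The surviving terms are non-negative.

The *shape* of a term is the pattern of equalities among its indices. Suppose its graph has $\nu$ vertices, $E$ distinct edges, and $c\le2$ components. Put
$$\chi=E-\nu+c\ge0,\qquad x=\sum_e(k_e-1).$$
At most $t$ vertices have no outgoing edge, and at most $t$ have no incoming edge. Counting distinct edges, it follows that
$$\sum_v(\operatorname{out}(v)-1)_+\le E-\nu+t\le\chi+t.\tag{6}$$

*Step 3: the weight of a shape.* Define the imbalance of an edge multiset as
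$$\sum_v(\operatorname{out}(v)-\operatorname{in}(v))_+=\tfrac12\sum_v|\operatorname{out}(v)-\operatorname{in}(v)|.$$
The multiset with multiplicities $k_e$ has imbalance at most $t$. By (6), the set of distinct edges has imbalance at most $\chi+2t$. The multiset with multiplicities $k_e-1$ therefore has imbalance at most $\chi+3t$. It splits into simple directed cycles and at most $\chi+3t$ self-avoiding paths. On $\Omega$ this gives
$$\prod_eA_e^{2(k_e-1)}\le\theta^{2x}N^{2(\chi+3t)/q}.$$
The remaining factor $\prod_eA_e^2$ has expectation $N^{-E}$, and a shape has at most $N^\nu$ terms. Each shape thus contributes at most
$$N^{c-\chi+2(\chi+3t)/q}\,\theta^{2x}.\tag{7}$$

*Step 4: the number of shapes.* Traverse the $t$ walks in turn, naming vertices in order of appearance, and record the start of each walk.

Mark the first traversal of an edge if it arrives at a vertex already seen, or departs from a vertex already departed from. There are at most $E-\nu+t\le\chi+t$ marks of the first kind, and at most $\chi+t$ of the second by (6). Record the time and destination of each marked step.

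An unmarked first departure from a vertex goes to a new vertex. Every other unmarked step follows an old edge, and needs a record only at a vertex of out-degree at least two. By (6), at most $2(\chi+t)$ edges leave such vertices. They are traversed at most $4(\chi+t)+2x$ times, with at most $\chi+t+1$ options each time. The number of shapes with given $\chi$ and $x$ is therefore at most
$$(2n+1)^{9(\chi+t)}(\chi+t+1)^{2x}.$$
Since $2x\le n$, we have $((\chi+t+1)\theta)^{2x}\le e^{n\theta(\chi+t+1)}$. Recall that $n=O(\log N)$, $\theta\to0$, and $q\to\infty$. Summing (7), all shapes with given $c$ and $\chi$ contribute at most
$$N^{c-\chi+o(1)(\chi+1)},\tag{8}$$
where $o(1)$ is uniform in $\chi$ and in the words.

*Step 5: conclusion.* A single trace has $c=1$, so summing (8) over $\chi\ge0$ proves (3).

A term of $\operatorname{tr}A_I^\top A_J$ consists of two directed walks with the same start and the same end. If their union is a tree as an undirected multigraph, they coincide and are self-avoiding, so $I=J$. Accordingly write $\operatorname{tr}A_I^\top A_J=\delta_{IJ}X_0+X_1$, where $X_0$ sums the squared weights of self-avoiding paths labelled $I$. In $X_1^2$, every component contains a cycle. Hence $\chi\ge c$, and (8) gives $\mathbb E\mathbf 1_\Omega X_1^2\le N^{o(1)}$.

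Finally, $\mathbb EX_0=N(N-1)\cdots(N-|I|)N^{-|I|}=N-O(m^2)$. Only intersecting pairs of paths contribute to $\operatorname{Var}X_0$. Their shapes have $c=1$ and $k_e\le2$. Without any indicator, each contributes at most $N^{1-\chi}(3/\lambda)^x$, which is bounded by (7) once $\lambda\ge9$. Thus $\operatorname{Var}X_0\le N^{1+o(1)}$, and (4) follows. Lemmas A.2 and A.1 complete the proof. ∎

### A.3 Walsh–Hadamard Matrices

*Proof of Theorem 4.3.* We verify (3) and (4), taking $\Omega$ to be the whole space and again omitting the case where all words are empty.

After cancelling adjacent factors $H^\top H$, each trace is a cycle of *positions*, one for each diagonal Gaussian factor. The edge from position $p$ to $p+1$ carries a matrix $M_p\in\{H,H^\top,\mathrm{Id}\}$. We need only diagrams with one or two cycles, $n=O(\log N)$ positions, and $t=O(1)$ identity edges. Constants in this proof may depend on $K$ and $k$.

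By Wick's formula, the expectation of a diagram is the sum of
$$\operatorname{val}(\pi)=\sum_x\prod_p(M_p)_{x(p),x(p+1)}$$
over pairings $\pi$ of positions with equal letters. Here $x$ ranges over maps from positions to $\{1,\dots,N\}$ that are constant on pairs. Identifying paired positions gives a $4$-regular multigraph. Call an edge *simple* if it is not a loop and has no parallel edge. Let $s$ be the number of simple edges.

*Step 1: at most $(2n^2)^{9s+18}$ pairings have $s$ simple edges.*

Call $p$ a *break* if $\pi(p+1)\ne\pi(p)\pm1$. Call $q$ a *fold* if $\pi(q-1)=q+1$. Cycles of length at most four contain at most eight positions in total, so consider a cycle of length $\ell\ge5$.

If $p$ is a break, the edge $(p,p+1)$ is not a loop. A parallel edge must join a member of $\{p,\pi(p)\}$ to a member of $\{p+1,\pi(p+1)\}$. This forces $\pi(p+1)=p-1$ or $\pi(p)=p+2$. Hence either the edge is simple, or one of $p,p+1$ is a fold.

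Given a fold $q$, take $r\ge1$ maximal with $2r<\ell$ and $\pi(q+j)=q-j$ for $1\le j\le r$. There are two cases.

- If $2r+2\ge\ell$, then $\pi$ is the reflection about $q$, except at $q$ and its antipode if there is one. The cycle then has at most two folds.
- Otherwise, consider the vertex $u=\{q-r,q+r\}$. Two of its edges lead to the vertex containing $q+r-1$. The other two lead to the vertices containing $q+r+1$ and $q-r-1$, which differ from $u$ and, by maximality, from each other. At least one of these last two edges is simple.

In the second case, $u$ determines $q$ up to two choices. The long cycles therefore contain at most $4s+4$ folds, and there are at most $s+2(4s+4)+8=9s+16$ breaks.

Cut the cycles after each break, and once more per cycle. On each resulting arc, $\pi$ moves in steps of $\pm1$, with constant sign by injectivity. The start of each arc, its image, and the sign determine $\pi$. This proves the count.

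*Step 2: $|\operatorname{val}(\pi)|\le N^{C_0-s/64}$ for a constant $C_0$.*

Bounding entries of $H$ by $K/\sqrt N$ and entries of $\mathrm{Id}$ by $1$ gives $|\operatorname{val}(\pi)|\le K^nN^{t/2}$. Since all degrees are four, a greedy choice gives at least $(s-t)/32$ simple non-identity edges with no shared endpoints and no edges between them.

Fix the indices at all other vertices. The sum then factorises over the chosen edges. Each factor has the form $\sum_{x,y}\phi(x)H_{xy}\psi(y)$, which is at most $N\|\phi\|_\infty\|\psi\|_\infty$ in absolute value by orthogonality. This gains $N^{-1/2}$ per chosen edge over the entrywise bound. Hence $|\operatorname{val}(\pi)|\le K^nN^{t-s/64}$, and $K^n=N^{O(1)}$.

*Step 3: cancellation.*

A *site* is a maximal run of positions joined by identity edges. In our diagrams, a site bordered by two equal matrices has odd size, and a site bordered by $H$ and $H^\top$ has even size.

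Whenever two positions of one site are paired, delete both. If this empties a site bordered by $H$ and $H^\top$, replace these two edges by their product $\mathrm{Id}$. If it empties a whole cycle, replace that cycle by the factor $N$. These moves preserve the value and the parity rule, and do not increase $t$.

When no move remains, let $c_0$ count the erased cycles and $c_1$ the surviving cycles with only identity edges. Let $\pi'$ be the remaining pairing, with $s'$ simple edges, so that $\operatorname{val}(\pi)=N^{c_0}\operatorname{val}(\pi')$.

If $E$ non-identity edges remain, there are $E+c_1$ sites. The pairing merges them into $\nu$ classes, each carrying one summation index. Every class contains at least two sites, so $2\nu\le E+c_1$.

Join two classes when at least two edges connect them, and take a spanning forest of the resulting graph. It has $c\le s'+2$ trees, since the original graph has at most two components and only simple edges are lost. Keep two parallel edges for each forest edge, and bound all other entries by $K/\sqrt N$. Sum from the leaves, using $\sum_y|M_{xy}||M'_{xy}|\le1$ for orthogonal $M,M'$. For $N\ge K^2$, this yields
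$$|\operatorname{val}(\pi')|\le N^c\big(K/\sqrt N\big)^{E-2(\nu-c)}\le K^{2s'+4}N^{c_1/2}.$$
If $s'>64C_0$, Step 2 gives $|\operatorname{val}(\pi')|\le1$ instead. In both cases,
$$|\operatorname{val}(\pi)|\le CN^{c_0+c_1/2}.\tag{9}$$

*Step 4: conclusion.* By Steps 1 and 2 and (9), any family of pairings with $c_0+c_1/2\le a$ contributes at most
$$\sum_{s\ge0}(2n^2)^{9s+18}\min\{CN^a,N^{C_0-s/64}\}\le N^{a+o(1)}.$$
For a single cycle we may take $a=1$, which proves (3).

Now let $X=\operatorname{tr}A_I^\top A_J$. Each cancellation removes one $H$ and one $H^\top$, so the cycle of $X$ can lose all its non-identity edges only if $|I|=|J|$. In that case, each cancellation deletes the current first letters of both words or their current last letters. The two deleted letters must agree, and $|I|-1$ cancellations are needed, so $I$ and $J$ must be close. The cycle is erased exactly when $I=J$ and corresponding positions are paired.

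For $I\ne J$, we may therefore take $a=1$ in $\mathbb EX^2$ if the words are close, and $a=0$ otherwise.

For $I=J$, exactly one pairing erases every cycle. If just one cycle survives, it cannot be a single site, because that site would contain a pair. Hence
$$\mathbb EX=N+O(N^{o(1)}),\qquad\mathbb EX^2=N^2+O(N^{1+o(1)}).$$
This proves (4). Lemmas A.2 and A.1 complete the proof. ∎

### A.4 Block Diagonal

For small blocks we prove (2) directly, using independence between blocks. Let $B^i=b^{-1/2}W^i$, where the $b\times b$ matrices $W^i$ and the vector $z\in\mathbb R^b$ have independent standard Gaussian entries. Put
$$F_\alpha=\sum_{|I|\le m}\alpha_I\,e_1^\top B_Iz.$$

**Lemma A.3.** If $1\le m\le b-1$, then $\|F_\alpha\|_{L^2}\ge C^{-m}\|\alpha\|$, where $C$ depends only on $d$.

*Proof.* Choose $I=i_1\cdots i_n$ maximising $(24d)^{|I|/2}|\alpha_I|$. For distinct vertices $x_0,\dots,x_n$ with $x_n=1$, set
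$$Z_x=z_{x_0}\prod_{r=1}^nW^{i_r}_{x_rx_{r-1}}.$$
These variables are orthonormal, and there are $(b-1)\cdots(b-n)\ge(b/e)^n$ of them.

Expand $\mathbb E[F_\alpha Z_x]$ over labelled walks from $x_0$ to $1$. A walk contributes only if its edges consist of the path $x$ and two copies of some multiset $\mathcal M$ of $j$ labelled edges. At each vertex $v$, the in-degree and out-degree of $\mathcal M$ then have a common value $j_v$. The case $j=0$ contributes $b^{-n/2}\alpha_I$.

Let $\mu_e$ be the multiplicities in $\mathcal M$, and let $k_e\in\{2\mu_e,2\mu_e+1\}$ be those in the walk. The Gaussian expectation, before normalisation by powers of $b$, is $\prod_ek_e!/(2^{\mu_e}\mu_e!)$. A walk is determined by its order of departures at each vertex, so at most $\prod_v(2j_v+1)!/\prod_ek_e!$ walks have these multiplicities.

For fixed degrees $(j_v)$, extracting a coefficient of $\exp(d\sum_us_u\sum_vt_v)$ gives
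$$\sum_{\mathcal M}\prod_e\frac1{\mu_e!}=\frac{d^jj!}{\prod_v(j_v!)^2}.$$
Since $(2a+1)!/(a!)^2\le6^a$ and $j\le b$, the total weight of walks of length $n+2j$ is at most
$$2^{-j}d^jj!\,6^j\binom{b+j-1}j\le(6db)^j.$$
Such a walk, with label $J$, has coefficient $b^{-n/2-j}\alpha_J$, and $|\alpha_J|\le(24d)^{-j}|\alpha_I|$. Therefore
$$|\mathbb E[F_\alpha Z_x]|\ge b^{-n/2}|\alpha_I|\Big(1-\sum_{j\ge1}4^{-j}\Big)=\tfrac23b^{-n/2}|\alpha_I|.$$
Bessel's inequality gives $\|F_\alpha\|_{L^2}\ge\frac23e^{-n/2}|\alpha_I|$. Finally, $|\alpha_I|\ge(24d)^{-m/2}D^{-1/2}\|\alpha\|$. ∎

Applying the Paley–Zygmund inequality directly would lose a factor $9^m$ in the number of blocks, and with it the sharp exponent. The next lemma moves this loss from the probability into the threshold, where Lemma A.1 tolerates it.

**Lemma A.4.** Let $F$ be a polynomial of degree at most $r\ge1$ in independent standard Gaussians, and let $0<\rho\le1$. Then
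$$\mathbb P\big(|F|\ge\tfrac12(\rho/9)^{2r}\|F\|_{L^2}\big)\ge(2r+1)^{-2}e^{-6r\rho^2}.$$

*Proof.* Assume $\|F\|_{L^2}=1$, and let $\mathcal U$ be the set in question. Let $g,g'$ be independent standard Gaussian vectors, and put $g_\theta=g\cos\theta+g'\sin\theta$. Then $F(g_\theta)$ is a trigonometric polynomial of degree at most $r$. Interpolation at $\theta_j=\pi/2+\rho j/r$, $|j|\le r$, gives $F(g)=\sum_jc_jF(g_{\theta_j})$, where
$$|c_j|=\prod_{l\ne j}\frac{|\sin(\theta_l/2)|}{|\sin((\theta_j-\theta_l)/2)|}\le\frac{(\pi r/\rho)^{2r}}{(r+j)!\,(r-j)!}.$$
Hence $\sum_j|c_j|\le(\pi e/\rho)^{2r}\le(9/\rho)^{2r}$. If $|F(g)|\ge1/2$, then for every $g'$ some $g_{\theta_j}$ lies in $\mathcal U$. Writing $\phi_j(g)=\mathbb P(g_{\theta_j}\in\mathcal U\mid g)$, we obtain $\mathbf 1_{\{|F|\ge1/2\}}\le\sum_j\phi_j$.

Nelson's hypercontractive inequality [17] states that Gaussian averaging with correlation of modulus at most $\rho$ is a contraction from $L^2$ to $L^q$, for $q=1+\rho^{-2}$. As $|\cos\theta_j|\le\rho$,
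$$\mathbb P(|F|\ge1/2)^{1/q}\le(2r+1)\,\mathbb P(\mathcal U)^{1/2}.$$
Hypercontractivity also gives $\mathbb EF^4\le9^r$. By Paley–Zygmund, $\mathbb P(|F|\ge1/2)\ge\frac9{16}9^{-r}\ge16^{-r}$. The claim follows since $2\log16<6$. ∎

*Proof of Theorem 4.1.* Use the first coordinate of each of $k=\lceil d^{m/(1-\varepsilon)}\rceil$ blocks. This many blocks exist by hypothesis, and $k\ge\frac12Dd^{\varepsilon m}$.

The standard bound $\mathbb P(\|W^i\|>2\sqrt b+u)\le e^{-u^2/2}$ [18] and Hölder's inequality give, for $|I|=n$,
$$\mathbb E\|V_I\|^2\le k\,\mathbb E\|B^1\|^{2n}\le k\,\big(C(1+n/m)\big)^n.$$
By Markov's inequality and a union bound, with probability at least $1-2/k$,
$$\|V_I\|^2\le k^2\big(2dC(1+|I|/m)\big)^{|I|}\quad\text{for all words }I.$$
Since $\log k=O(m)$, this gives the second half of (2), as well as $\|V\|\le C_1^m$ for a constant $C_1\ge1$.

For a fixed unit vector $\alpha$, the entries of $V\alpha$ are independent copies of $F_\alpha$. Apply Lemma A.3, and then Lemma A.4 with $r=m+1$ and $\rho^2=\varepsilon/30$. For a constant $C_2\ge1$ and all large $m$,
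$$\mathbb P(|F_\alpha|\ge C_2^{-m})\ge d^{-\varepsilon m/2}.$$
It follows that
$$\mathbb P(\|V\alpha\|<C_2^{-m})\le\exp\big(-\tfrac12Dd^{\varepsilon m/2}\big).$$
The unit sphere has a net of mesh $\frac12(C_1C_2)^{-m}$ with $e^{O(mD)}$ points. With high probability, $\|V\alpha\|\ge C_2^{-m}$ on the whole net. Together with $\|V\|\le C_1^m$, this gives $\|V\alpha\|\ge\frac12C_2^{-m}$ on the sphere. Thus (2) holds, and Lemma A.1 applies. ∎

## B Lower Bounds

Let $\mathcal J$ be the set of $d^{n-1}$ words of length $n$ that end in the letter $2$. For $J=j_1\cdots j_n\in\mathcal J$ and $\sigma\in\{0,1\}^n$, concatenate $n$ straight segments with increments $(e_1+\sigma_re_{j_r})/(2n)$. Append a segment in the time direction to make the total time one. Parametrised by time, this is a path $\omega_{J,\sigma}\in\mathcal X_2$. For a function $g$ on $\mathcal X_2$, define $\Lambda g\in\mathbb R^{\mathcal J}$ by
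$$(\Lambda g)_J=(2n)^n\sum_\sigma(-1)^{n-\sum_r\sigma_r}g(\omega_{J,\sigma}).$$
Then $\|\Lambda g\|\le(4\sqrt d\,n)^n\sup_{\mathcal X_2}|g|$.

By Chen's identity, $S^I(\omega_{J,\sigma})$ is a polynomial in $\sigma$ of degree at most $|I|$. Hence $\Lambda S^I=0$ for $|I|<n$. For $I\in\mathcal J$, the appended segment does not affect $S^I$, and the coefficient of $\sigma_1\cdots\sigma_n$ is $(2n)^{-n}\delta_{IJ}$. Hence $\Lambda S^I=e_I$.

**Lemma B.1.** Let $\mathcal W$ be a linear space of functions with $\Lambda\mathcal W\ne\mathbb R^{\mathcal J}$. Then some $f\in\mathcal T_R$ has uniform distance at least $(R/(4\sqrt d\,n))^n$ from $\mathcal W$. It is the output of a linear CDE with $\|A^i\|\le R$ and unit initial state and readout.

*Proof.* Choose a unit vector $\alpha\perp\Lambda\mathcal W$ and set $f=R^n\sum_{J\in\mathcal J}\alpha_JS^J$. For $g\in\mathcal W$,
$$R^n=\langle\alpha,\Lambda(f-g)\rangle\le(4\sqrt d\,n)^n\sup_{\mathcal X_2}|f-g|.$$
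To realise $f$, take an orthonormal basis indexed by words of length at most $n$. Put $A^ie_I=Re_{Ii}$ for $|I|<n$ and $A^ie_I=0$ for $|I|=n$, with initial state $e_\emptyset$ and readout $\alpha$. ∎

*Proof of Theorem 3.2.* The coordinates of $h$ span a space of dimension at most $N<d^{n-1}$. Apply Lemma B.1. ∎

*Proof of Proposition 4.5.* (i) The Amitsur–Levitzki theorem [19] states that
$$\sum_{\tau\in S_{2b}}\operatorname{sgn}(\tau)M_{\tau(1)}\cdots M_{\tau(2b)}=0$$
for square matrices of a common size at most $b$. Choose distinct words $u_1,\dots,u_{2b}$ of length $\lceil\log_d2b\rceil+1$ ending in $2$, and put
$$\alpha=\sum_\tau\operatorname{sgn}(\tau)\,e_{u_{\tau(1)}\cdots u_{\tau(2b)}}\ne0.$$
Let $g$ be a readout of one block. In $\langle\alpha,\Lambda g\rangle$, group terms according to the portion of $\sigma$ attached to each word $u_j$. Within a group, the paths are the concatenations of $2b$ fixed pieces in every order, followed by the same time segment. Applying the identity to the flow matrices of these pieces shows that the group sums to zero. Lemma B.1 therefore applies to the span of all such $g$.

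The optimal rate consequently requires $n\ge(1-o(1))\log_dN$, which gives the stated bound on $b$.

(ii) Let $n=\lceil\log_{1/\lambda}(N\log N)\rceil$. Suppose no directed walk of length $n$ in the union of the masks ends at coordinate $a$. Then that coordinate of $h$ involves only words shorter than $n$, so $\Lambda$ annihilates it.

Read backwards, a walk of length $n$ is either self-avoiding or first repeats a vertex after some number $j$ of steps. The expected number of endpoints of such walks is therefore at most
$$N(d\lambda)^n+\sum_{j\ge1}j(d\lambda)^j=o(d^n).$$
With high probability there are fewer than $d^{n-1}$ endpoints. Lemma B.1 then applies for every choice of weights. ∎

## C Lipschitz Functionals

*Proof of Theorem 4.6.* Let $f:\mathcal K\to[-1,1]$ be $1$-Lipschitz, and let $n=2^a$ with $a\ge1$. We construct $f_n\in\mathcal T_R$, with $R=4(a+1)^2n$, such that $\sup_{\mathcal K}|f-f_n|\le Ca/n$.

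*Discretisation.* For $u_1,\dots,u_n\in\mathbb R^d$, with partial sums $s_j$, put
$$F(u)=\min\Big\{1,\ \inf_{\tilde\omega\in\mathcal K}\Big[f(\tilde\omega)+2\max_j\min_t\|s_j-\tilde\omega_t\|_\infty\Big]\Big\}.$$
Then $|F|\le1$, and $F$ is $2$-Lipschitz in the maximum norm of the partial sums.

Suppose $u$ lists the increments of $\omega\in\mathcal K$ over a partition $0=t_0<\dots<t_n=1$ of mesh $\Delta$. If $\|\omega_{t_j}-\tilde\omega_t\|_\infty\le\rho$, the time channel gives $|t-t_j|\le\rho$, so $\|\omega_{t_j}-\tilde\omega_{t_j}\|_\infty\le2\rho$. When this holds for all $j$, the two paths are within distance $2\rho+\Delta$. Hence $f(\omega)-\Delta\le F(u)\le f(\omega)$.

*Smoothing.* Let $y$ list the sums of $u$ over the $2n-1$ dyadic intervals of $\{1,\dots,n\}$. Each $s_j$ is a sum of at most $a$ of these. Thus $F(u)=\Phi(y)$ for a function $\Phi$ on $\mathbb R^{d(2n-1)}$ that is bounded by one and $2a$-Lipschitz in the maximum norm.

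Convolve $\Phi$ with the law of independent variables $Y_l$, each with density proportional to $(\sin(nz)/(nz))^{2a+2}$. We have
$$\mathbb E|nY_l|^{2a}\le\frac{\int(\sin z/z)^2\,\mathrm dz}{\int(\sin z/z)^{2a+2}\,\mathrm dz}\le C\sqrt a.$$
So $\mathbb E\max_l|Y_l|\le n^{-1}(2dnC\sqrt a)^{1/(2a)}\le C/n$, and the convolution changes $\Phi$ by at most $Ca/n$.

The convolution is bounded by one, and its Fourier transform is supported in the cube of half-width $(2a+2)n$. By Bernstein's inequality, each partial derivative costs at most this factor in the supremum norm. Each $u_j$ occurs in $a+1$ dyadic sums. The resulting function $\tilde F(u)$ therefore satisfies
$$\sup|\partial^\beta\tilde F|\le(R/2)^{|\beta|}$$
for every multi-index $\beta$. In particular, it equals its absolutely convergent Taylor series at zero.

*Averaging.* Let $f_n(\omega)$ be the average of $\tilde F(u)$ over the partition generated by $n-1$ independent uniform points. The expected mesh is $O(a/n)$, so $\sup_{\mathcal K}|f-f_n|\le Ca/n$.

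The monomial $u_j^{\beta_j}/\beta_j!$ is the sum of the signature terms on $[t_{j-1},t_j]$ over words $J_j$ with letter counts $\beta_j$. Averaging a product of such terms over the partition gives
$$(n-1)!\,S^{J_1\,1\,J_2\,1\cdots1\,J_n}(\omega),$$
where $1$ is the time letter. A word $I$ has at most $2^{|I|}$ decompositions of this form. Since $R/2\ge n$, its coefficient in $f_n$ is at most
$$2^{|I|}(n-1)!\,(R/2)^{|I|-n+1}\le R^{|I|}$$
in absolute value. Thus $f_n\in\mathcal T_R$.

*The upper bound.* Each model attains depth $m=\lfloor\frac12\log_dN\rfloor$. Choose a power of two $n\asymp\log N/(\log\log N)^2$, small enough that $CRd\le m/2$ with $C$ as in Definition 3.1. With high probability,
$$\mathcal E_{\rm Lip}(h)\le\frac{Ca}n+2^{-m}=O\Big(\frac{(\log\log N)^3}{\log N}\Big).$$

*The lower bound.* Now take $n=\lfloor\log_2N\rfloor+1$. Consider the $2^n>N$ paths whose second channel has slope $\pm1$ on each of $n$ equal intervals, with any further channels zero. Their pairwise distances are at least $2/n$.

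Choose a non-zero vector $\alpha$ indexed by these paths such that $\sum_\omega\alpha_\omega h(\omega)=0$. The function $f(\omega)=\operatorname{sign}(\alpha_\omega)/n$ is $1$-Lipschitz on them, and extends to a $1$-Lipschitz function $\mathcal K\to[-1,1]$. For every readout $v$,
$$\sum_\omega\alpha_\omega\big(f(\omega)-v^\top h(\omega)\big)=\|\alpha\|_1/n.$$
The uniform error is therefore at least $1/n$. ∎
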